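# What Safety Thresholds Reveal: Identifying a Bayesian Regulator's Loss Functions in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Bravo, Chen and Silberholz derive optimal thresholds for labeling and signaling an adverse drug reaction (ADR) from four loss functions. These functions are hard to measure, while decisions can be observed. We ask whether the thresholds determine the losses.

**Methodology/results:** We use their two-period Gaussian model, with a flat prior, an exactly optimizing regulator, and losses that stay fixed as the precision of the evidence varies. If a false label costs at least as much as a false signal, the labeling threshold alone, known on any open set of approval-time and signaling-time variances, determines all four loss functions up to a common constant. A single signaling threshold can reveal much less: a given positive z-score is optimal for every Type I loss, when that loss is paired with an explicit Type II loss. However, the signaling thresholds of two ADR classes whose harms differ by a known factor, observed on any interval of variances, determine both signaling losses up to a constant. In particular, z-scores are optimal for two such classes only under power losses.

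**Managerial implications:** Within the model, an exact labeling policy commits a regulator to a unique signaling policy. Finite decision records need outside bounds on the losses. Given such bounds, monotone losses are recovered in the limit as the records become dense near the threshold.

*Key words:* Health Care Management, Public Policy, Inverse Optimization, Nonparametric Identification.

## 1. Introduction

Every drug safety threshold reflects a judgment about the cost of a false alarm and the cost of a missed harm. Bravo et al. (2024), henceforth BCS, make this judgment explicit. Their regulator either labels an ADR at approval or waits for post-marketing reports and then decides whether to raise a signal. Each period has a Type I and a Type II loss, both functions of the drug's true effect. BCS show that both decisions follow thresholds, and that power losses make the signaling threshold a z-score.

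The losses are difficult to obtain. BCS estimate the cost of a missed signal from ADR severity and drug utilization. For the cost of a false signal, they assume a functional form and back out its scale from a target z-score. This last step runs their model in reverse, and it prompts our question. How much do the thresholds reveal when no functional form is assumed?

As a running example, suppose that an agency signals moderate ADRs at a z-score of 2. We will see that this is compatible with any false-alarm loss whatsoever. Suppose that the agency also signals severe ADRs at a z-score of 1.5 and regards them as a known multiple more harmful. Then only one pair of loss functions remains, up to the unit of cost.

**Framework and contributions:** We keep the BCS decision problem and treat its losses as unknown functions that are shared by cases with different amounts of evidence.

- **Labeling reveals all four losses** (Theorem 1). Under the BCS assumption that false labels cost at least as much as false signals, any open piece of the labeling threshold identifies the losses of both periods up to scale. No signaling decision needs to be observed, and there are no exceptional losses.
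- **Two severity classes reveal the signaling losses** (Theorem 2), provided that their harms differ by a known factor. The same proof shows that two contours of the posterior probability that a normal mean is nonnegative determine the prior.
- **We find all losses that justify a positive z-score** (Theorem 3). They form an infinite-dimensional family, so one class cannot replace two in Theorem 2. With z-scores in two classes, only power losses remain. This is a converse to Lemma 2 of BCS.

Proposition 1 describes what survives when only finitely many decisions are observed.

## 2. Related Literature

The closest work is BCS, which solves the forward problem and builds on Raiffa and Schlaifer (1961) and Marshall and Olkin (1968). Isakov et al. (2019) derive drug approval thresholds from calibrated error costs. In the reverse direction, Tetenov (2012) shows that a one-sided 5% test is a minimax regret rule when Type I regret receives about 102 times the weight of Type II regret. There the form of the loss is given and one number is inferred. We recover entire functions.

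A second stream studies the recovery of preferences. Lieli and Stinchcombe (2013) recover generic losses from forecasts when beliefs vary widely enough. Chipman (1973) relates expected utility over normal distributions to the heat equation, working with a complete mean–variance ordering. We observe only a binary action under Gaussian beliefs. Dynamic choices often fail to identify preferences (Magnac and Thesmar 2002, Heidhues and Strack 2021), whereas here the option to wait is what delivers identification. Our passage to finite data follows the compactness approach of Chambers et al. (2021).

Mathematically, a signaling threshold is the zero curve of a solution of the heat equation. Allen and Kon (2014) prove that the zeros determine the solution up to scale under an exponential decay condition, and that this fails under algebraic decay. Monotone losses do not decay at all, so their moment method is unavailable. Theorem 2 uses the zero curves of two related solutions and allows any growth slower than Gaussian. Ekström and Vaicenavicius (2015) study the contours of the posterior sign probability for a given prior. Corollary 1 solves the inverse problem.

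We use several known tools. These are the heat-equation calculus for the value of information (see Keppo et al. 2008), Doob's conditioned Brownian motion, and the use of coupling to show that bounded harmonic functions are constant (see Lindvall and Rogers 1986). Theorem 3(a) applies the exponential martingale at a square-root boundary (Shepp 1967), in the manner of the method of images (Lerche 1986). To our knowledge, the identification theorems and the characterization of z-score losses are new.

## 3. Model

### 3.1. Statistical model

Let $\mu$ be the drug's effect on the rare ADR. Starting from a flat prior, the regulator believes $\mu\sim\mathcal N(m,a)$ at approval and $\mu\sim\mathcal N(x,s)$ at signaling time, where $0<s<a$. At approval, $s$ is known and $x\sim\mathcal N(m,a-s)$.

In the notation of BCS, $m=\hat\mu_2^A$, $x=\hat\mu_2^S$, and their base model has

$$a=(\sigma_2^{bC})^2+\frac{\sigma_2^2}{n^C},\qquad \frac1s=\frac1a+\frac{1}{(1-(\rho^{bO})^2)(\sigma_2^{bO})^2+\sigma_2^2/n^O}.\tag{1}$$

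Here $n^C,n^O$ are the trial size and report count, and $\sigma_2^{bC},\sigma_2^{bO}$ are the bias standard deviations. The rarity parameter $\sigma_2$ moves $a$. The cross-ADR bias correlation $\rho^{bO}$ moves $s$ alone. Together they trace out an open set of pairs $(a,s)$ whenever $\sigma_2^{bO}>0$.

Write $\phi_s$ for the $\mathcal N(0,s)$ density, $\phi=\phi_1$, $\Phi$ for the standard normal distribution function, and

$$P_sf(x)=\int f(\mu)\,\phi_s(x-\mu)\,d\mu .$$

### 3.2. Decision framework

**Definition 1 (Loss pair).** A *loss pair* $(T_{\rm I},T_{\rm II})$ consists of nonnegative measurable functions, neither zero almost everywhere, such that $T_{\rm I}=0$ on $[0,\infty)$, $T_{\rm II}=0$ on $(-\infty,0]$, and

$$\int (T_{\rm I}+T_{\rm II})(\mu)\,e^{-\varepsilon\mu^2}d\mu<\infty\quad\text{for all }\varepsilon>0.$$

The pair is *monotone* if $T_{\rm I}$ is nonincreasing and $T_{\rm II}$ is nondecreasing. It is a *power pair* if $T_{\rm I}(-y)=M_{\rm I}y^k$ and $T_{\rm II}(y)=M_{\rm II}y^k$ for $y>0$, where $k>-1$.

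This includes all the monotone losses of BCS, with or without an indifference band. Equalities between losses are meant almost everywhere.

**Definition 2 (Loss system).** A *loss system* consists of an approval pair $(T_{\rm I}^A,T_{\rm II}^A)$ and a signaling pair $(T_{\rm I}^S,T_{\rm II}^S)$ with $T_{\rm I}^A\ge T_{\rm I}^S$. It is monotone if both pairs are.

The inequality is Assumption 3 of BCS. The regulator signals when

$$u(x,s):=P_sT_{\rm II}^S(x)-P_sT_{\rm I}^S(x)\ge0 .$$

It labels when waiting costs at least as much as labeling, that is, when

$$W(m,a,s):=P_aT_{\rm II}^A(m)+P_{a-s}\big[\min\{P_sT_{\rm I}^S,P_sT_{\rm II}^S\}\big](m)-P_aT_{\rm I}^A(m)\ge0 .$$

Multiplying all losses by one positive constant changes no decision. Identification up to such a constant is therefore the best possible.

## 4. Analytical Results

Proofs are in the Appendix. Subscripts $x,m,a,s$ on $u$, $W$, $b$, $G$ and $\ell$ denote partial derivatives.

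### 4.1. Optimal policy

BCS establish the threshold structure for monotone losses. We need the following refinements.

**Lemma 1.** *For every signaling pair, $u(\cdot,s)$ has a unique zero $t(s)$, and the regulator signals exactly when $x\ge t(s)$. The functions $t$ and $\kappa(s):=\frac12u_x(t(s),s)$ are real analytic on $(0,\infty)$, and $\kappa>0$.*

**Lemma 2.** *For every loss system, the following hold.*

*(a) $W(\cdot,a,s)$ has a unique zero $b(a,s)$, at which $W_m>0$, and the regulator labels exactly when $m\ge b(a,s)$. The function $b$ is real analytic on $\{0<s<a\}$.*

*(b) We have $b_s<0$ and*

$$W_s(m,a,s)=\kappa(s)\,\phi_{a-s}(m-t(s)).\tag{2}$$

*(c) As $s\uparrow a$, $b(a,s)$ decreases to a finite limit $b_0(a)$. If $b_0(a)\ne t(a)$, then $b-b_0$ and $b_s$ are $O(e^{-\gamma/(a-s)})$ for some $\gamma>0$.*

### 4.2. What labeling reveals

**Theorem 1.** *Suppose that two loss systems have the same labeling threshold $b(a,s)$ on a nonempty open subset of $\{0<s<a\}$. Then there is a constant $\lambda>0$ such that each of the four losses of one system is $\lambda$ times the corresponding loss of the other.*

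Equation (2) gives the intuition. Slightly better surveillance matters only for cases that would land on the signaling threshold. Its value is the density of such cases times $\kappa(s)$, which measures what is at stake there. The labeling threshold responds to this value, so it carries information about both $t$ and $\kappa$. With $v=a-s$, the exact relation is

$$\frac{\kappa'}{\kappa}=\frac{b_{ss}}{b_s}-2b_ab_s-\frac1{2v}+\frac{(b-t)(2b_s-t')}{v}+\frac{(b-t)^2}{2v^2}.\tag{3}$$

The approval losses enter (3) only through the observed function $b$. We show that two systems satisfying (3) with the same $b$ must have the same $t$. Then (3) gives $\kappa$ up to a constant, and $t$ and $\kappa$ together determine $u$.

### 4.3. What signaling reveals

Now suppose that only signaling is observed, and drop the superscript $S$. In the BCS calibration, the ADRs of a drug share a Type I loss, and their Type II losses differ by a multiplier. Accordingly, let the *base class* have losses $(T_{\rm I},T_{\rm II})$ and the *severe class* have losses $(T_{\rm I},cT_{\rm II})$.

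**Theorem 2.** *Fix $c>1$. Suppose that, in each of the two classes, two loss pairs give the same signaling threshold on a set of variances with an accumulation point in $(0,\infty)$. Then one pair is a positive constant times the other.*

In (1), residual bias keeps $s$ away from zero as $n^O\to\infty$. In that case, exact thresholds at any infinite set of report counts suffice.

The proof runs a diffusion back and forth between the two thresholds. The ratio of the expected losses under the two candidate pairs is a martingale along this diffusion. Two independent copies must cross infinitely often, and this forces the ratio to be constant.

**Corollary 1.** *Let $x\mid\mu\sim\mathcal N(\mu,s)$, where $\mu$ has a proper prior that charges both $(-\infty,0)$ and $[0,\infty)$. For any known $0<p_1<p_2<1$, the two curves $\{(x,s):\Pr(\mu\ge0\mid x)=p_i\}$ determine the prior.*

### 4.4. Losses that justify z-scores

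Say that *the z-score $z$ is optimal* if $t(s)=z\sqrt s$ on some interval. By Lemma 1, this then holds for all $s$. Define

$$J_k(z)=\int_0^\infty y^k\phi(y-z)\,dy,\qquad O_k(z)=\frac{J_k(z)}{J_k(-z)}.$$

By scaling, $z$ is optimal for a power pair exactly when $M_{\rm I}/M_{\rm II}=O_k(z)$, as in Lemma 2 of BCS.

**Theorem 3.** *(a) Let $z>0$. Let $(B_n)_{n\ge1}$ be Brownian motion with $B_1=-z$, and let $N=\inf\{n\ge1:B_n=z\sqrt n\}$. The z-score $z$ is optimal for a loss pair if and only if*

$$T_{\rm II}(y)=\mathbb E\big[N^{-1/2}\,T_{\rm I}(-yN^{-1/2})\big],\qquad y>0.\tag{4}$$

*For every $T_{\rm I}$ allowed by Definition 1, equation (4) produces a loss pair. This pair is monotone if $T_{\rm I}$ is.*

*(b) Let $c>1$ and $z_1>z_2$. There is a unique $k>-1$ with $O_k(z_1)/O_k(z_2)=c$. The z-scores $z_1$ and $z_2$ are optimal for the base and severe classes, respectively, if and only if the losses form a power pair with this exponent and $M_{\rm I}/M_{\rm II}=O_k(z_1)$. That pair is monotone if and only if*

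$$c\ \ge\ \frac{\Phi(z_1)\,\Phi(-z_2)}{\Phi(-z_1)\,\Phi(z_2)}.\tag{5}$$

One positive z-score thus leaves the Type I loss free, but it does restrict the Type II loss.

**Corollary 2.** *Suppose that a positive z-score is optimal for a monotone pair with bounded $T_{\rm II}$. Then either $T_{\rm II}$ is constant on $(0,\infty)$, or*

$$\int_0^\infty y\,\big(T_{\rm II}(\infty)-T_{\rm II}(y)\big)\,dy=\infty .$$

The numerical study in BCS uses $T_{\rm II}(y)\propto1-e^{-y}$, for which this integral is finite. Hence no monotone false-alarm loss makes a fixed positive z-score exactly optimal for that harm function.

### 4.5. Finite records

**Proposition 1.** *(a) Take any monotone system, any $R>0$, and finitely many target labeling thresholds at points $(a_i,s_i)$ with distinct $a_i$. Some monotone system agrees with the given one on $[-R,R]$ and attains every target. The same holds for signaling thresholds at distinct variances $s_i$, each assigned to either class.*

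*(b) Let $\mathcal K$ be the set of monotone systems that lie pointwise between two given monotone systems and satisfy $P_1T_{\rm II}^S(0)=1$. Suppose that the true system is in $\mathcal K$, and that the cases $(m_i,a_i,s_i)_{i\ge1}$ are dense in an open set meeting the graph of its threshold $b$. If $T^{(n)}\in\mathcal K$ reproduces the first $n$ labeling decisions, then each loss in $T^{(n)}$ converges to the true loss at all continuity points of the latter.*

Part (b) uses only binary decisions. Part (a) explains the role of the bounds: without them, losses at extreme effect sizes can account for any such finite record.

## 5. Numerical Illustration

Return to the running example, with $z_1=2$ and $z_2=1.5$. Table 1 applies Theorem 3(b), using $J_0=\Phi$, $J_1=\phi+z\Phi$ and $J_2=(1+z^2)\Phi+z\phi$.

**Table 1. Losses revealed by z-scores of 2 and 1.5 (rounded)**

| Severity factor $c$ | Revealed shape | $M_{\rm I}/M_{\rm II}$ |
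|---|---|---|
| 3.08 | lump sum ($k=0$) | 43 |
| 4.53 | proportional ($k=1$) | 237 |
| 6.13 | quadratic ($k=2$) | 866 |

BCS assign per-case costs in the ratio $2:1$ to high- and medium-severity ADRs. With $c=2$, inequality (5) fails, so no monotone losses support this pair of z-scores.

For Theorem 1, consider the rule "label when $m\ge\zeta\sqrt{a-s}$", with $\zeta>0$. For $y>0$, set

$$T_{\rm I}^S(-y)=T_{\rm II}^S(y)=y,\qquad T_{\rm II}^A(y)=\alpha y,\qquad T_{\rm I}^A(-y)=(1+\alpha)y.$$

Then $W=\alpha m-\sqrt v\,J_1(-m/\sqrt v)$, so the rule is optimal when $\alpha=J_1(-\zeta)/\zeta$. By Theorem 1, it is optimal for no other system, up to scale. A regulator using $\zeta=1$ therefore has proportional losses with $\alpha\approx0.083$, and must signal whenever the posterior mean is positive.

## 6. Discussion and Conclusions

In the BCS model, exact thresholds identify the losses without a functional form. One signaling threshold can leave a whole function undetermined. A second severity class with a known multiplier removes this freedom, and so does the labeling threshold.

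These results have limits. They require optimal behavior and losses that do not change with the variances. A regulator with prior density $\pi$ behaves like one with a flat prior and losses $\pi T$, so an unknown prior cannot be separated from the losses. The proofs also use analytic continuation, and we prove no rate of convergence. Rates under shape restrictions, estimation from noisy decisions, and continuous monitoring remain open.

## Appendix: Proofs

### A.1. Preliminaries

Let $f$ be a function or signed measure with $\int e^{-\varepsilon\mu^2}|f|<\infty$ for all $\varepsilon>0$. We use two standard facts.

**(H1)** $P_sf(x)$ solves $\partial_s=\frac12\partial_x^2$, satisfies $P_vP_sf=P_{v+s}f$, and extends holomorphically to $x\in\mathbb C$, $\operatorname{Re}s>0$. For bounded $\operatorname{Im}x$ and $s$ in a compact set, it and its derivatives are $O(e^{\varepsilon(\operatorname{Re}x)^2})$ for every $\varepsilon>0$.

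The bound holds because $|\phi_s(x-\mu)|\le Ce^{-\eta(\operatorname{Re}x-\mu)^2}$ on such sets for some $\eta>0$, while $\mu^2\le2(\operatorname{Re}x)^2+2(\operatorname{Re}x-\mu)^2$.

**(H2)** If $P_sf$ vanishes on an interval for one $s$, then $f=0$.

Indeed, the function

$$P_sf(x)/\phi_s(x)=\int e^{\mu x/s}\,e^{-\mu^2/(2s)}f(d\mu)\tag{6}$$

is an entire two-sided Laplace transform.

### A.2. Proof of Lemma 1

More generally, let $\nu_-$ and $\nu_+$ be nonzero positive measures on $(-\infty,0)$ and $[0,\infty)$ that satisfy the growth condition. Put $u_\pm=P_s\nu_\pm$ and $\ell=\log(u_+/u_-)$.

By (6), $u_+/\phi_s$ is positive and nondecreasing in $x$, while $u_-/\phi_s$ has negative derivative and falls from $\infty$ to $0$. So $\ell_x>0$, and $\ell(\cdot,s)$ maps $\mathbb R$ onto $\mathbb R$. By the analytic implicit function theorem, every level set of $\ell$ is the graph of an analytic function of $s$.

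When $\nu_-$ and $\nu_+$ have densities $T_{\rm I}^S$ and $T_{\rm II}^S$, the zero level is $t$. On it, $u_x=u_-\ell_x>0$. ∎

### A.3. Proof of Lemma 2

Put $g=T_{\rm II}^S-T_{\rm I}^S$ and $h=T_{\rm II}^A-(T_{\rm I}^A-T_{\rm I}^S)$. Then $u=P_sg$ and

$$W(\cdot,a,s)=P_{a-s}[w(\cdot,s)],\qquad w:=P_sh+\min\{u,0\}=\min\{P_sh,\,P_s(h+g)\}.$$

*(a)* By Lemma 1, $P_s(h+g)$ has one zero, where its slope is positive. The same holds for $P_sh$, unless $T_{\rm I}^A=T_{\rm I}^S$, in which case $P_sh>0$. Thus $w(\cdot,s)$ is negative to the left of some point $b_0(s)$ and positive to its right. Apply Lemma 1 to the negative and positive parts of $w(b_0(s)+\cdot\,,s)$. This gives a unique zero $b$ of $W$, with $W_m>0$ there.

Next, write

$$W=P_ah(m)+\int_{-\infty}^{t(s)}u(x,s)\,\phi_{a-s}(m-x)\,dx.\tag{7}$$

After substituting $x=t(s)+y$, (H1) shows that $W$ is analytic in $(m,a,s)$. Hence $b$ is analytic.

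*(b)* Let $p=\phi_{a-s}(m-x)$. Differentiate (7) in $s$ and use $u(t(s),s)=0$:

$$W_s=\tfrac12\int_{-\infty}^{t(s)}(u_{xx}\,p-u\,\partial_x^2p)\,dx=\tfrac12u_x(t(s),s)\,\phi_{a-s}(m-t(s)).$$

This is (2). It gives $b_s=-W_s/W_m<0$.

*(c)* By dominated convergence, $W(m,a,s)\to w(m,a)$ as $s\uparrow a$. Therefore

$$W(m,a,s)=w(m,a)-\int_s^a\kappa(q)\,\phi_{a-q}(m-t(q))\,dq.\tag{8}$$

So $w(b(a,s),a)$ is positive and $O(\sqrt{a-s})$. Since $b$ decreases in $s$, it follows that $b(a,s)\downarrow b_0(a)$.

Suppose that $b_0(a)\ne t(a)$. Near $b_0(a)$, the function $w(\cdot,a)$ then coincides with one of $P_ah$ and $P_a(h+g)$, so it is smooth with positive slope. For $m$ near $b_0(a)$ and $q$ near $a$, the distance $|m-t(q)|$ is bounded away from zero. Hence $W_s$, the integral in (8), and the $m$-derivative of that integral are uniformly $O(e^{-\gamma/(a-s)})$.

Equation (8) now gives the bound on $b-b_0$. It also shows that $W_m$ stays bounded away from zero at $m=b$, which gives the bound on $b_s=-W_s/W_m$. ∎

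### A.4. Proof of Theorem 1

Mark the second system with tildes. By analyticity, $b=\tilde b$ on all of $\{0<s<a\}$. Hence also $b_0=\tilde b_0$.

**Step 1: Derivation of (3).** Write $G=W_s$. Differentiate $W(b(a,s),a,s)=0$ in $s$, in $a$, and twice in $s$. Since $W_a=\frac12W_{mm}$, we obtain at $m=b$

$$W_mb_s+G=0,\qquad W_mb_a+\tfrac12W_{mm}=0,$$

$$W_{mm}b_s^2+2G_mb_s+G_s+W_mb_{ss}=0.$$

The first two equations give $W_m=-G/b_s$ and $W_{mm}=2Gb_a/b_s$. The third then becomes

$$2b_s\frac{G_m}{G}+\frac{G_s}{G}=\frac{b_{ss}}{b_s}-2b_ab_s .$$

By (2),

$$\frac{G_m}{G}=-\frac{b-t}{v},\qquad \frac{G_s}{G}=\frac{\kappa'}{\kappa}+\frac1{2v}+\frac{(b-t)t'}{v}-\frac{(b-t)^2}{2v^2}.$$

Substitution yields (3).

**Step 2: The signaling thresholds agree.** Put

$$d=t-\tilde t,\qquad \tau=\tfrac12(t+\tilde t),\qquad \psi=\kappa'/\kappa-\tilde\kappa'/\tilde\kappa.$$

These functions of $s$ are analytic on all of $(0,\infty)$. Subtract the two copies of (3) and multiply by $v^2$:

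$$2vd\,b_s+(d+vd')\,b=d\tau+v\,(d\tau)'-v^2\psi.\tag{9}$$

Suppose that $d(a)\ne0$ for some $a$. Fix this $a$, and let $E(s)=b(a,s)-b_0(a)>0$. At least one of $t(a)$ and $\tilde t(a)$ differs from $b_0(a)$. Lemma 2(c), applied to that system, shows that $E$ and $E'$ are $O(e^{-\gamma/v})$.

By (9), the expression $2vdE'+(d+vd')E$ agrees for $s<a$ with a function that is analytic at $s=a$. It is also $O(e^{-\gamma/v})$, so it vanishes near $a$. Solving this linear equation gives

$$E(s)=C\sqrt{v/|d(s)|}$$

for $s$ just below $a$. The exponential bound forces $C=0$, which contradicts $E>0$. Hence $d\equiv0$. Now (9) gives $\psi\equiv0$, so $\tilde\kappa=\lambda\kappa$ for some $\lambda>0$.

**Step 3: The signaling losses agree up to $\lambda$.** The function $D=\tilde u-\lambda u$ solves the heat equation, and $D=\partial_xD=0$ on the curve $x=t(s)$. Suppose that $\partial_x^jD$ and $\partial_x^{j+1}D$ vanish on this curve. Differentiating the former along the curve gives

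$$t'\,\partial_x^{j+1}D+\tfrac12\partial_x^{j+2}D=0.$$

By induction, all $x$-derivatives of $D$ vanish on the curve, so $D\equiv0$. By (H2), $\tilde g=\lambda g$.

**Step 4: The approval losses agree up to $\lambda$.** By (7), $\tilde W-\lambda W=P_a(\tilde h-\lambda h)(m)$. This vanishes at $m=b(a,s)$. For fixed $a$, these points fill an interval, because $b_s<0$. By (H2), $\tilde h=\lambda h$.

Finally, in terms of positive and negative parts,

$$T_{\rm II}^S=g^+,\qquad T_{\rm I}^S=g^-,\qquad T_{\rm II}^A=h^+,\qquad T_{\rm I}^A=h^-+g^-.\qquad∎$$

### A.5. Proofs of Theorem 2 and Corollary 1

We prove the following statement in the notation of A.2.

> If two pairs of measures $(\nu_-,\nu_+)$ and $(\tilde\nu_-,\tilde\nu_+)$ have the same level curves of $\ell$ at two distinct levels, then one pair is a positive constant times the other.

Theorem 2 follows by taking the levels $0$ and $-\log c$, since the curves then agree everywhere by analyticity. Corollary 1 follows by restricting the prior to the two half-lines and taking the levels $\log(p_i/(1-p_i))$.

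**Step 1: Normalization.** Multiply $\nu_+$ and $\tilde\nu_+$ by a common constant so that the levels are $-\delta$ and $\delta$, with $\delta>0$. Call the curves $L(s)<U(s)$, and call $\{L(s)\le x\le U(s)\}$ the *strip*.

Replace $\nu_\pm$ by $\nu_\pm+\tilde\nu_\pm$. This preserves both curves, and it suffices to prove proportionality for the new pair. The ratios $r_\pm=\tilde u_\pm/u_\pm$ now lie in $(0,1)$, and $r_+=r_-$ on both curves.

**Step 2: Conditioned motions.** Time $q$ will run downward from $s$ to $0$. Define a law $Q^\pm_{x,s}$ as follows. Draw $\mu$ from $\phi_s(x-\mu)\nu_\pm(d\mu)/u_\pm(x,s)$, and run a Brownian bridge from $X_s=x$ to $X_0=\mu$.

On $[q,s]$ with $q>0$, this law has density $u_\pm(X_q,q)/u_\pm(x,s)$ relative to Brownian motion. So $X$ is a diffusion with unit variance and drift $\partial_x\log u_\pm$. For any solution $H$ of the heat equation, $(H/u_\pm)(X_q,q)$ is a local martingale under $Q^\pm$.

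The laws $Q^+$ and $Q^-$ are mutually singular, because $X_0\ge0$ under one and $X_0<0$ under the other. Their likelihood ratio on $[q,s]$ is a constant times $e^{\ell(X_q,q)}$. Hence, as $q\downarrow0$,

$$\ell(X_q,q)\to\pm\infty\qquad Q^\pm\text{-almost surely}.\tag{10}$$

**Step 3: A switching process.** Take the state space

$$\mathcal X=\{(x,s,+):x\le U(s)\}\ \cup\ \{(x,s,-):x\ge L(s)\}.$$

In mode $+$, the process follows $Q^+$ until it hits $U$, and then switches to mode $-$. In mode $-$, it follows $Q^-$ until it hits $L$, and then switches to mode $+$. By (10), every leg ends at a positive time, so there are infinitely many switches.

The switching times tend to $0$. To see this, fix $q>0$. On $[q/2,s]$, the curves are uniformly continuous and a positive distance apart, and both drifts are bounded near them. So there is an $\eta>0$ such that each leg starting from a switch in $[q,s]$ lasts at least $\eta$ with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma, only finitely many legs start in $[q,s]$.

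Write $Z_q$ for the state and $X_q$ for its position. Define $r$ and $f$ on $\mathcal X$ according to the mode, using $r_\pm$ and

$$f_+=\cosh\delta-e^{-\ell},\qquad f_-=e^{\ell}-\cosh\delta .$$

Both $f_+$ and $f_-$ equal $\sinh\delta$ on $U$ and $-\sinh\delta$ on $L$. Thus neither $r$ nor $f$ jumps at a switch. In each mode, both have the form $H/u_\pm$ of Step 2. Therefore $f(Z)$ is a continuous local martingale, and $r(Z)$ is a bounded martingale.

**Step 4: Independent copies meet infinitely often.** We use the following fact (Revuz and Yor 1999, Chapter V, §1). Almost surely, a continuous local martingale converges if its total quadratic variation is finite, and has upper limit $+\infty$ and lower limit $-\infty$ otherwise.

Let $Z$ and $Z'$ be independent switching processes started from any two states. Consider times at which both have started. The process $f(Z)$ visits both $\sinh\delta$ and $-\sinh\delta$ infinitely often, so its total quadratic variation is infinite. By independence, the quadratic variation of $f(Z)-f(Z')$ is the sum of the two individual ones. Hence this difference is unbounded above and below as $q\downarrow0$.

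In the strip, $|f|\le\sinh\delta$. Below the strip, only mode $+$ occurs, and $f$ is increasing in $x$ and less than $-\sinh\delta$. Above it, only mode $-$ occurs, and $f$ is increasing in $x$ and greater than $\sinh\delta$. Consequently,

$$f(Z_q)-f(Z'_q)>2\sinh\delta\quad\Longrightarrow\quad X_q>X'_q,$$

and likewise with the roles reversed. By continuity, $X_q=X'_q$ along a sequence of times tending to $0$, almost surely.

**Step 5: Comparing the modes.** Let $r_*=\inf_{\mathcal X}r$, and put

$$H_\pm=(r_\pm-r_*)u_\pm=\tilde u_\pm-r_*u_\pm .$$

These functions solve the heat equation. On both curves, $H_+=e^\ell H_-$ and $H_-\ge0$, so $e^\delta H_--H_+\ge0$ there.

The function $(e^\delta H_--H_+)/u_-$ is bounded in the strip and gives a local martingale under $Q^-$. By (10), that process leaves the strip at a positive time. Optional stopping shows that $e^\delta H_--H_+\ge0$ throughout the strip. Since $\ell\ge-\delta$ there,

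$$r_+-r_*\le e^{2\delta}(r_--r_*)\quad\text{in the strip}.\tag{11}$$

The same argument under $Q^+$ gives (11) with the modes exchanged.

**Step 6: Conclusion.** When $X_q=X'_q$, either the modes agree or the common position lies in the strip. In both cases,

$$r(Z_q)-r_*\le e^{2\delta}\big(r(Z'_q)-r_*\big).$$

Both sides are bounded martingales, so they converge. By Step 4, their limits satisfy the same inequality. Taking expectations gives

$$r(\omega)-r_*\le e^{2\delta}\big(r(\omega')-r_*\big)$$

for all starting states $\omega,\omega'\in\mathcal X$. The infimum of the right side over $\omega'$ is zero, so $r\equiv r_*$.

Thus $\tilde u_\pm=r_*u_\pm$ on half-lines, and (H2) gives $\tilde\nu_\pm=r_*\nu_\pm$, with $0<r_*<1$. Undoing the replacement in Step 1 gives the constant $r_*/(1-r_*)$. ∎

### A.6. Proofs of Theorem 3 and Corollary 2

**Theorem 3(a).** By the law of the iterated logarithm, $N<\infty$ almost surely. For $\beta>0$, the martingale $\exp(\beta B_n-\beta^2n/2)$ is at most $e^{z^2/2}$ up to time $N$. Optional stopping, followed by multiplication by $\phi(z)$, gives

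$$\phi(\beta+z)=\mathbb E\,\phi(\beta\sqrt N-z).$$

Let $T^*$ be the right side of (4), extended by zero to $y\le0$, and put $\sigma=\sqrt s$. By Tonelli's theorem and the substitution $y=\xi\sqrt N$,

$$\begin{aligned}P_sT_{\rm I}(z\sigma)&=\int_0^\infty T_{\rm I}(-\xi)\,\sigma^{-1}\phi(\xi/\sigma+z)\,d\xi\\&=\mathbb E\int_0^\infty T_{\rm I}(-\xi)\,\sigma^{-1}\phi(\xi\sqrt N/\sigma-z)\,d\xi=P_sT^*(z\sigma).\end{aligned}$$

This quantity is finite and positive for every $s$. Hence $(T_{\rm I},T^*)$ is a loss pair for which $z$ is optimal. Monotonicity passes from $T_{\rm I}$ to $T^*$ directly through (4).

Conversely, suppose that $z$ is optimal for $(T_{\rm I},T_{\rm II})$, and put $D=T_{\rm II}-T^*$. Then $P_qD(z\sqrt q)=0$ for all $q>0$, and $D=0$ on $(-\infty,0]$.

Run a Brownian motion downward in time from $X_s=x<z\sqrt s$. The martingale $P_qD(X_q)$ is closed by the integrable variable $D(X_0)$. Stop it when $X_q=z\sqrt q$, or at $q=0$ if this has not happened. In the latter case $X_0\le0$, so the stopped value is zero in both cases. Thus $P_sD(x)=0$ for all $x<z\sqrt s$, and $D=0$ by (H2). ∎

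**Theorem 3(b).** Put $\Gamma(k)=O_k(z_1)/O_k(z_2)$, which is continuous on $(-1,\infty)$. Since $J_k'=J_{k+1}-zJ_k$,

$$\log\Gamma(k)=\int_{z_2}^{z_1}\left(\frac{J_{k+1}(z)}{J_k(z)}+\frac{J_{k+1}(-z)}{J_k(-z)}\right)dz>0 .$$

As $k\downarrow-1$, we have $(k+1)J_k(z)\to\phi(z)$, so $\Gamma(k)\to1$. The ratio $J_{k+1}(z)/J_k(z)$ is the mean of the density proportional to $y^k\phi(y-z)$ on $(0,\infty)$. As $k\to\infty$, this density puts vanishing mass on every bounded interval, so $\Gamma(k)\to\infty$ by Fatou's lemma.

Hence $\Gamma(k)=c$ has a solution. For any solution, the power pair with $M_{\rm I}/M_{\rm II}=O_k(z_1)$ has the two required thresholds. By Theorem 2, it is the only loss pair that does, up to scale. In particular, the solution $k$ is unique.

So $\Gamma$ is a continuous bijection from $(-1,\infty)$ to $(1,\infty)$, and its limits show that it is increasing. The pair is monotone exactly when $k\ge0$, that is, when $c\ge\Gamma(0)$. This is (5). ∎

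**Corollary 2.** First, $\mathbb E\sqrt N=\infty$. Otherwise, the Burkholder–Davis–Gundy inequality would make $\sup_{n\le N}|B_n|$ integrable. Optional stopping would then give $\mathbb EB_N=-z$, although $B_N>0$.

By (4) and monotone convergence, $T_{\rm II}(\infty)=T_{\rm I}(-\infty)\,\mathbb EN^{-1/2}$, so $T_{\rm I}$ is bounded. If $T_{\rm I}$ is constant on $(-\infty,0)$, then $T_{\rm II}$ is constant on $(0,\infty)$.

Otherwise, there are $\eta,\xi_0>0$ with $T_{\rm I}(-\infty)-T_{\rm I}(-\xi)\ge\eta$ for $0<\xi\le\xi_0$. Then

$$T_{\rm II}(\infty)-T_{\rm II}(y)\ge\eta\,\mathbb E\big[N^{-1/2}\mathbf 1\{y\le \xi_0\sqrt N\}\big].$$

Multiplying by $y$ and integrating gives the lower bound $\frac12\eta \xi_0^2\,\mathbb E\sqrt N=\infty$. ∎

### A.7. Proof of Proposition 1

*(a)* Consider $n$ signaling targets $t_i$ with class multipliers $c_i\in\{1,c\}$. We must make the vector

$$\big(c_iP_{s_i}T_{\rm II}(t_i)-P_{s_i}T_{\rm I}(t_i)\big)_{i\le n}$$

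vanish. For $y>R$, adding $\mathbf 1\{\mu>y\}$ to $T_{\rm II}$ changes this vector by $p(y)$, and adding $\mathbf 1\{\mu<-y\}$ to $T_{\rm I}$ changes it by $-q(y)$, where

$$p_i(y)=c_i\,\Phi\Big(\frac{t_i-y}{\sqrt{s_i}}\Big),\qquad q_i(y)=\Phi\Big(\frac{-t_i-y}{\sqrt{s_i}}\Big).$$

It suffices to show that the convex cone generated by these changes is $\mathbb R^n$. If it is not, some $\theta\ne0$ satisfies $\theta\cdot p(y)\ge0\ge\theta\cdot q(y)$ for all $y>R$. Among indices with $\theta_i\ne0$, take the one with the largest $s_i$. Its term dominates both sums as $y\to\infty$. So $\theta_i$ is both positive and negative, a contradiction.

Any step added to $T_{\rm I}^S$ can also be added to $T_{\rm I}^A$, which preserves Definition 2. For labeling targets, add steps to the approval losses only. They change the values of $W$ by the same vectors, with $c_i=1$ and $a_i$ in place of $s_i$.

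*(b)* By Helly's selection theorem, every subsequence of $T^{(n)}$ has a further subsequence that converges pointwise. By dominated convergence, its limit lies in $\mathcal K$, and the functions $W^{(n)}$ converge pointwise to the function $W^\infty$ of the limit system.

Thus $W^\infty\ge0$ at every labeled case and $W^\infty\le0$ at every other case. By density and continuity, $W^\infty$ vanishes on the part of the graph of $b$ inside the given open set. The limit system therefore has the true labeling threshold on a nonempty open set of pairs $(a,s)$.

By Theorem 1 and the normalization, the limit equals the true system almost everywhere. By monotonicity, they agree at every continuity point of the true losses. Since the subsequence was arbitrary, the whole sequence converges at those points. ∎
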